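\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{prob}[thm]{Problem}
\newcommand{\eps}{\varepsilon}
\newcommand{\PSpace}{\textsc{PSpace}}
\newcommand{\ExpSpace}{\textsc{ExpSpace}}

\begin{document}

\title{Hierarchical Supervisory Control under Partial Observation: An Exact and Decidable Condition for Monotone Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Modified observation consistency (MOC), together with nonconflictingness, guarantees that the supremal normal sublanguage can be computed on an abstraction of the plant. However, MOC is not necessary, and it is undecidable. We call a specification monotone if deleting an unobservable cycle of the high-level plant from a legal string leaves the string legal. For nonblocking finite plants, we define covering observation consistency (COC). It holds if and only if, for every monotone specification, the high-level supremal controllable and normal sublanguage permits everything that the low-level one does. Under nonconflictingness, the two levels then coincide. We prove that COC is decidable without any restriction on the cycles of the plant. With both plants given as deterministic automata, its verification is \ExpSpace-complete, and it is \PSpace-complete if all states are marked. A strict variant of COC plays the same role for all specifications and, without uncontrollable events, is strictly weaker than MOC. This variant is undecidable in general, but it equals COC if the high-level plant has no unobservable cycles.
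\end{abstract}

\section{Introduction}
Hierarchical supervisory control of discrete-event systems replaces a large plant by an abstraction, synthesizes a supervisor for the abstraction, and runs it on the original plant. One abstraction usually serves many specifications. We would therefore like to certify, once for all of them, that it causes no loss of permissiveness.

Under complete observation, the framework goes back to Zhong and Wonham~\cite{ZW}. Nonblockingness and maximal permissiveness are ensured by the observer property of Wong and Wonham~\cite{WW} and the local control consistency of Schmidt and Breindl~\cite{SB}.

Under partial observation, Komenda and Masopust~\cite{KM10} first treated abstractions that keep all observable events, and Boutin et al.~\cite{Boutin} introduced observation consistency. Komenda and Masopust~\cite{KM} then defined \emph{modified observation consistency} (MOC). They proved that, under MOC and nonconflictingness, the supremal normal sublanguages of the two levels coincide, and they left the decidability of MOC open.

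Miao et al.~\cite{Miao} recently proved that MOC is undecidable. They also showed that it is \PSpace-complete if every cycle of the plant contains an observable high-level event. Even in that case, a negative answer does not mean that the abstraction loses anything, because MOC is only sufficient (Example~\ref{ex}).

We decide the absence of loss itself, for every nonblocking finite plant, by restricting the specifications instead of the plant. A specification is \emph{monotone} if it is closed under deleting unobservable cycles of the high-level plant (Definition~\ref{def:mon}). This covers the requirements that forbid states or transitions of the high-level plant, and the requirements on unobservable faults for which fewer faults are never worse.

We define \emph{covering observation consistency} (COC) and show that it is necessary and sufficient for the abstraction to lose nothing on monotone specifications, with controllability and marking taken into account. A strict variant does the same for all specifications (Theorem~\ref{thm:exact}). This yields the theorem of~\cite{KM} under a strictly weaker hypothesis. For observers, and in the prefix-closed setting, the conditions are also necessary for the equality of the two levels (Corollary~\ref{cor:eq}).

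These characterizations are elementary, but they quantify over all supervisors and all strings. Our main result is that COC is decidable. Given deterministic automata for both levels, it is \ExpSpace-complete, and \PSpace-complete if all states are marked (Theorem~\ref{thm:main}). For two classes of plants, one of which properly contains the class of Miao et al., the test covers all specifications (Corollary~\ref{cor:all}). In general, no test can cover all specifications, as a variant of their reduction shows (see the Appendix).

Three ideas come from verification and automata theory. Our order on strings is the loop-insertion order of Zetzsche~\cite{Zetzsche}, restricted to unobservable loops. Our patterns are a form of the usual representation of subword-closed languages~\cite{Abdulla}. Replacing a boundedness requirement by an $\omega$-regular one, and recovering a bound from a finite-memory solution, is a method used, e.g., by Boja\'nczyk~\cite{Boj}.

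\section{Preliminaries and Definitions}
We use the standard notions of supervisory control~\cite{CL}. A plant is a deterministic finite automaton (DFA) $G=(V,\Sigma,\delta,q_0,V_m)$ with a partial transition function. Its generated and marked languages are $L$ and $L_m$, and $\overline{M}$ denotes the prefix closure of $M$. Throughout, all states of plants are reachable and $G$ is \emph{nonblocking}, i.e., $\overline{L_m}=L$. NFA stands for nondeterministic finite automaton.

Let $\Sigma_o$ and $\Sigma_{uc}$ be the observable and the uncontrollable events, let $U=\Sigma_o\cap\Sigma_{uc}$, and let $P\colon\Sigma^*\to\Sigma_o^*$ be the projection. A language $S\subseteq L$ is \emph{controllable} if $\overline S\Sigma_{uc}\cap L\subseteq\overline S$, and \emph{normal} if $\overline S=P^{-1}P(\overline S)\cap L$. Both properties are preserved by unions. Languages $M_1,M_2$ are \emph{nonconflicting} if $\overline{M_1\|M_2}=\overline{M_1}\|\overline{M_2}$, where $\|$ is the parallel composition.

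\begin{lem}\label{lem:cn}
A language $S\subseteq L$ is controllable and normal if and only if $P^{-1}(P(\overline S)U^*)\cap L\subseteq\overline S$.
\end{lem}
\begin{IEEEproof}
The inclusion gives normality. It gives controllability because $P(e)\in U^*$ for $e\in\Sigma_{uc}$. Conversely, a string of the left-hand side has a prefix with observation in $P(\overline S)$, followed only by unobservable or uncontrollable events. The prefix is in $\overline S$ by normality. Each further event keeps it there, by normality or by controllability.
\end{IEEEproof}

We also use alternating parity automata on labeled infinite $d$-ary trees, whose copies may stay in a node or move to a child. They are complemented by dualization and intersected by taking a disjoint union of the state sets. The following fact combines their translation to nondeterministic automata with the positional determinacy of parity games.

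\begin{thm}[\cite{MS,Vardi,EJ}]\label{thm:tree}
For such an automaton with $k$ states, emptiness is decidable in time polynomial in its size and in $2^{\mathrm{poly}(k,d)}$. If it accepts a tree, then it accepts a tree with at most $2^{\mathrm{poly}(k,d)}$ distinct subtrees.
\end{thm}

\section{Hierarchical Supervisory Control}
Let $\Sigma_{hi}\subseteq\Sigma$ be the high-level alphabet. We call the events of $I=\Sigma_o\cap\Sigma_{hi}$ \emph{shared}, those of $\Sigma_{hi}\setminus\Sigma_o$ \emph{hidden}, and those outside $\Sigma_o\cup\Sigma_{hi}$ \emph{silent}. Put $A=\Sigma_o\setminus\Sigma_{hi}$ and $U_I=U\cap I$. The projections $Q\colon\Sigma^*\to\Sigma_{hi}^*$, $P_{hi}\colon\Sigma_{hi}^*\to I^*$, and $Q_o\colon\Sigma_o^*\to I^*$ satisfy $P_{hi}Q=Q_oP$. The \emph{high-level plant} is a DFA $H$, not necessarily minimal, that generates $Q(L)$ and marks $Q(L_m)$.

A \emph{specification} is any language $K\subseteq Q(L_m)$. Let $S_{lo}(K)$ be the supremal controllable and normal sublanguage of $K\|L_m$. Let $S_{hi}(K)$ be that of $K$, taken with respect to $Q(L)$, $\Sigma_{uc}\cap\Sigma_{hi}$, and $P_{hi}$. For $\Sigma_{uc}=\emptyset$, these are the supremal normal sublanguages. The goal of hierarchical synthesis is
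\begin{equation}\label{eq:goal}
S_{lo}(K)=S_{hi}(K)\parallel L_m .
\end{equation}
The abstraction is \emph{lossless} for $K$ if the inclusion $\subseteq$ holds in~\eqref{eq:goal}, that is, if $Q(S_{lo}(K))\subseteq S_{hi}(K)$.

\begin{prob}
Given $G$ and $H$, decide whether the abstraction is lossless for every specification of a given class.
\end{prob}

The language $L$ is MOC if, for all $s\in L$ and $t\in Q(L)$ with $P_{hi}(Q(s))=P_{hi}(t)$, some $s'\in L$ satisfies $Q(s')=t$ and $P(s')=P(s)$.

\begin{thm}[Komenda and Masopust~\cite{KM}]\label{thm:KM}
Let $\Sigma_{uc}=\emptyset$. If $L$ is MOC, then~\eqref{eq:goal} holds for every $K$ for which $S_{hi}(K)$ and $L_m$ are nonconflicting.
\end{thm}

The projection $Q$ is an \emph{observer} if, whenever $s\in L$ and $Q(s)$ is a prefix of $t\in Q(L_m)$, some $su\in L_m$ has $Q(su)=t$. Directly from this definition, every subset of $Q(L_m)$ is then nonconflicting with $L_m$. The projection is \emph{locally control consistent} (LCC) if, whenever $sue\in L$ with $u\in(\Sigma\setminus\Sigma_{hi})^*$ and $e\in\Sigma_{hi}\cap\Sigma_{uc}$, also $su'e\in L$ for some $u'\in(\Sigma_{uc}\setminus\Sigma_{hi})^*$.

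\section{Monotone Specifications}\label{sec:mon}
We view a path of $H$ as a sequence of transitions with a given first state. A string of $Q(L)$ is identified with its path from the initial state. A path is hidden if all its events are.

\begin{defn}\label{def:mon}
For paths of $H$, write $\tau\sqsubseteq\tau'$ if they have the same first state and the same last state, and $\tau$ results from $\tau'$ by deleting hidden transitions. A specification $K$ is \emph{monotone} (with respect to $H$) if $t\sqsubseteq t'$ and $t'\in K$ imply $t\in K$.
\end{defn}

Since $\tau$ is a path, every maximal deleted factor is a cycle. The order $\sqsubseteq$ preserves $P_{hi}$ and is compatible with concatenation. It also has the \emph{splitting property}: if $\tau_1\tau_2\sqsubseteq\tau'$, then $\tau'=\tau_1'\tau_2'$ with $\tau_i\sqsubseteq\tau_i'$. To see this, cut $\tau'$ after the last transition kept in $\tau_1$, or at its beginning if $\tau_1$ is empty.

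The following specifications are monotone, as are their unions and intersections.
\begin{enumerate}
\item The marked language of any subautomaton of $H$.
\item Any $K_0\cap Q(L_m)$, where $K_0$ is closed under deleting hidden events. If the hidden events are faults, examples are ``no restart between a fault and the next repair'', ``at most $k$ faults between two inspections'', and the nonregular ``never more faults than finished jobs''.
\item Every specification, if $H$ has no hidden cycle.
\end{enumerate}
Moreover, a regular specification $K$ becomes monotone when $H$ is replaced by its product with a complete DFA for $K$, with the marking inherited from $H$.

\section{Supremality of Controllable and Normal Sublanguages}
We weaken MOC in two ways. The string $s'$ need only be permitted by the same supervisor as $s$, and it need only cover $t$.

\begin{defn}\label{def:coc}
The plant $G$ is \emph{covering observation consistent} (COC) with respect to $H$ if, for every controllable and normal $S\subseteq L_m$ and every $t\in Q(L)$ with
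\begin{equation}\label{eq:prem}
P_{hi}(t)\in P_{hi}(Q(\overline S))\,U_I^*,
\end{equation}
there is $s'\in\overline S$ with $t\sqsubseteq Q(s')$. It is \emph{strictly COC} if $s'$ can always be chosen with $t=Q(s')$.
\end{defn}

\begin{lem}\label{lem:moc}
Let $L$ be MOC. If $U_I=\emptyset$, or if $Q$ is an observer and LCC, then $G$ is strictly COC.
\end{lem}
\begin{IEEEproof}
Let $S\subseteq L_m$ be controllable and normal. For $s\in\overline S$, the string $s'$ given by MOC is in $\overline S$. Hence $Q(\overline S)$ is normal, as observed in~\cite{KM}. This settles the case $U_I=\emptyset$.

In the other case, let $s\in\overline S$ and $Q(s)e\in Q(L)$ with $e$ uncontrollable. The observer property and LCC give $u\in(\Sigma_{uc}\setminus\Sigma_{hi})^*$ with $sue\in L$, so $sue\in\overline S$. Thus $Q(\overline S)$ is also controllable, and Lemma~\ref{lem:cn} applies on the high level.
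\end{IEEEproof}

The next example separates the three conditions.

\begin{exmp}\label{ex}
Let $\Sigma_o=\{a,c\}$, $\Sigma_{hi}=\{b,c\}$, $\Sigma_{uc}=\emptyset$, and $L=\overline M$ for $M=(b^*c\cup a(bb)^*c)^*$. The strings $s=ac$ and $t=bc$ violate MOC.

First let $L_m=M$, and let $S\subseteq M$ be nonempty and normal. If $s\in\overline S\cap M$, then $sb\in\overline S$. This string extends to a string of $S$, so $sb^kc\in\overline S$ for some $k$, and normality gives $sb^*c\subseteq\overline S$. By induction, $Q(\overline S)=\{b,c\}^*$. Hence the plant is strictly COC.

Now let $L_m=L$, and let $H$ have one state. The normal language $P^{-1}(\overline{\{ac\}})\cap L$ and $t=bc$ violate strict COC. However, COC holds. If $s\in\overline S$ and $t$ have equally many occurrences of $c$, take the string $s'\in L$ with $P(s')=P(s)$ whose abstraction is $t$ with every $b$ doubled.\hfill$\diamond$
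\end{exmp}

By Lemma~\ref{lem:moc} and Example~\ref{ex}, the following theorem properly extends Theorem~\ref{thm:KM}.

\begin{thm}\label{thm:exact}
Let $G$ be a nonblocking DFA with a high-level plant $H$.
\begin{enumerate}
\item $G$ is COC if and only if the abstraction is lossless for every monotone specification.
\item $G$ is strictly COC if and only if the abstraction is lossless for every specification.
\item If the abstraction is lossless for $K$, and $S_{hi}(K)$ and $L_m$ are nonconflicting, then~\eqref{eq:goal} holds.
\end{enumerate}
In 1) and 2), a failure is witnessed by a regular specification.
\end{thm}
\begin{IEEEproof}
Let $\preceq$ be $\sqsubseteq$ for 1) and equality for 2). Assume the respective condition, let $K$ be downward closed under $\preceq$, and put $S=S_{lo}(K)$. The language $M=\{t\mid t\preceq Q(s)\text{ for some }s\in S\}$ satisfies $Q(S)\subseteq M\subseteq K$. By compatibility with concatenation and the splitting property,
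\[
\overline M=\{t\mid t\preceq Q(s)\text{ for some }s\in\overline S\}.
\]
In particular, $P_{hi}(\overline M)=P_{hi}(Q(\overline S))$. By Definition~\ref{def:coc} and Lemma~\ref{lem:cn}, $M$ is controllable and normal on the high level. Hence $Q(S)\subseteq M\subseteq S_{hi}(K)$.

Conversely, let $S$ and $t$ violate the condition, and define
\[
K_t=Q(L_m)\setminus\{t'\mid t\preceq t'\}\Sigma_{hi}^*.
\]
This language is regular, because the hidden cycles at each state of $H$ form a regular set. It is downward closed by the splitting property and transitivity. The violation gives $Q(S)\subseteq K_t$, so $S\subseteq S_{lo}(K_t)$. If the abstraction were lossless for $K_t$, we would have $Q(S)\subseteq S_{hi}(K_t)$. Then \eqref{eq:prem} and Lemma~\ref{lem:cn} would give $t\in\overline{S_{hi}(K_t)}\subseteq\overline{K_t}$, which contradicts the definition of $K_t$.

For 3), nonconflictingness says that the closure of $S_{hi}(K)\|L_m$ is $Q^{-1}(\overline{S_{hi}(K)})\cap L$. Let $s$ be in this closure, and let $s'\in L$ satisfy $P(s')\in P(s)U^*$. Then $P_{hi}(Q(s'))\in P_{hi}(Q(s))U_I^*$, so $s'$ is in the closure by Lemma~\ref{lem:cn} on the high level. By the same lemma on the low level, $S_{hi}(K)\|L_m$ is controllable and normal. It is therefore contained in $S_{lo}(K)$.
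\end{IEEEproof}

\begin{cor}\label{cor:eq}
If $Q$ is an observer, then $G$ is COC (strictly COC) if and only if~\eqref{eq:goal} holds for all monotone (all) specifications. If $L_m=L$, the same is true without the observer property, with $K$ ranging over prefix-closed specifications.
\end{cor}
\begin{IEEEproof}
Nonconflictingness is automatic in both cases; in the second, $S_{hi}(K)$ is prefix-closed. If $L_m=L$, the witnesses $K_t$ are prefix-closed.
\end{IEEEproof}

\section{Decidability and Complexity of COC}
The input consists of $G$, $H$, and the alphabets. We are promised that $H$ is a high-level plant of $G$. ``Exponential'' means $2^{\mathrm{poly}}$ in the size of the input.

\begin{thm}\label{thm:main}
Verifying COC for nonblocking DFAs is \ExpSpace-complete. Hardness holds even if $H$ has four states and no hidden cycle, and one may in addition require either that $Q$ is an observer or that $\Sigma_{uc}=\emptyset$. For plants with $L_m=L$, the problem is \PSpace-complete.
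\end{thm}

A violation consists of a supervisor and a string $t$. We cut $t$ at its shared events and process the resulting hidden blocks from right to left. The difficulty is that a block may be arbitrarily long, and that the supervisor may have to permit infinitely many observations within a single block to remain nonblocking.

\subsection{Policies}
We replace $G$ by $G\|H$, which has the same languages. Every $q\in V$ then determines a state $h(q)$ of $H$. If $\delta(q,w)$ is defined, let $[q,w]$ be the path of $H$ from $h(q)$ labeled by $Q(w)$. For $X\subseteq V$ and $y\in\Sigma_o^*$, put
\[
X\cdot y=\{\delta(q,w)\mid q\in X,\ P(w)=y\}.
\]
Then $(X\cdot y)\cdot y'=X\cdot yy'$. By adding an unused event, we may assume that $A\neq\emptyset$.

A \emph{policy for $X$} is a nonempty prefix-closed set $Y\subseteq\Sigma_o^*$ such that
\begin{itemize}
\item[(P1)] $YU\subseteq Y$;
\item[(P2)] $X\cdot y\ne\emptyset$ if $y\in Y$ ends with an event outside $U$;
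\item[(P3)] for all $y\in Y$ and $q\in X\cdot y$, there is $w$ with $\delta(q,w)\in V_m$ and $yP(w)\in Y$.
\end{itemize}
For $y\in Y$, the residual $y^{-1}Y=\{y'\mid yy'\in Y\}$ is a policy for $X\cdot y$.

We say that $Y$ \emph{avoids} a path $\tau$ \emph{from} $X'\subseteq V$ if there are no $q\in X'$ and $w$ with $P(w)\in Y$ and $\tau\sqsubseteq[q,w]$. Let $W(\tau)$ be the set of triples $(X,X',f)\in2^V\times2^V\times\{0,1\}$ for which some policy $Y$ for $X$ avoids $\tau$ from $X'$ and, if $f=1$, satisfies $P_{hi}(\tau)\in Q_o(Y)$. By transitivity,
\begin{equation}\label{eq:mono}
\tau\sqsubseteq\tau'\quad\text{implies}\quad W(\tau)\subseteq W(\tau').
\end{equation}

\begin{lem}\label{lem:pol}
$G$ is not COC if and only if $(\{q_0\},\{q_0\},1)\in W(t)$ for some $t\in Q(L)$.
\end{lem}
\begin{IEEEproof}
Let $Y$ be a policy for $\{q_0\}$. By (P3), the language $S=P^{-1}(Y)\cap L_m$ has the closure $P^{-1}(Y)\cap L$. By (P1) and (P2), $Y=P(\overline S)U^*$. Hence $S$ is controllable and normal by Lemma~\ref{lem:cn}.

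Conversely, let $S\subseteq L_m$ be nonempty, controllable, and normal. Then $Y=P(\overline S)U^*$ satisfies $P^{-1}(Y)\cap L=\overline S$ by Lemma~\ref{lem:cn}, and hence it is a policy for $\{q_0\}$.

Under this correspondence, \eqref{eq:prem} says that $P_{hi}(t)\in Q_o(Y)$. The absence of $s'$ says that $Y$ avoids $t$ from $\{q_0\}$.
\end{IEEEproof}

\subsection{One Block}
Every path $\tau$ is either a hidden path $\beta$, or has the form $\beta c\tau'$ with $\beta$ hidden and $c$ a shared transition. We write $c$ also for the event of that transition. Fix a triple $(X,X',f)$. For $y\in A^*$, let
\[
C_\beta(y)=\{\delta(q,w)\mid q\in X',\ P(w)=y,\ \beta\sqsubseteq[q,w]\}.
\]
Cutting a string at its first shared event gives two facts.
\begin{itemize}
\item[(A1)] $Y$ avoids $\beta$ from $X'$ if and only if $C_\beta(y)=\emptyset$ for all $y\in Y\cap A^*$.
\item[(A2)] $Y$ avoids $\beta c\tau'$ from $X'$ if and only if, for all $y\in A^*$ with $yc\in Y$, the residual $(yc)^{-1}Y$ avoids $\tau'$ from $\delta(C_\beta(y),c)$.
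\end{itemize}

We describe a policy up to its first shared event by a \emph{block tree}. This is a nonempty prefix-closed set $D\subseteq A^*$ whose nodes $y$ carry labels $X_y,Z_y\subseteq V$, $E_y\subseteq I$, and $f_y\in\{0,1\}$. Intuitively, $E_y$ lists the enabled shared events, and $Z_y$ is an upper estimate of $C_\beta(y)$. The tree is \emph{admissible} if the following conditions hold for all $y\in D$.
\begin{itemize}
\item[(T1)] $X_y=X\cdot y$ and $y(U\cap A)\subseteq D$. If $y$ ends with an event outside $U$, then $X_y\neq\emptyset$.
\item[(T2)] $U_I\subseteq E_y$. For $e\in E_y$, the set $X_y\cdot e$ has a policy, and it is nonempty if $e\notin U$.
\item[(T3)] For every $q\in X_y$, there is $w$ with $yP(w)\in D$ such that $\delta(q,w)$ is marked or has a transition under an event of $E_{yP(w)}$.
\item[(T4)] If $\tau=\beta$, then $Z_y=\emptyset$. If $\tau=\beta c\tau'$ and $c\in E_y$, then $(X_y\cdot c,\delta(Z_y,c),f_y)\in W(\tau')$.
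\end{itemize}
If $\tau=\beta c\tau'$ and $f=1$, admissibility further requires a node $y$ with $c\in E_y$ and $f_y=1$.

The tree is \emph{$\beta$-safe} if $C_\beta(y)\subseteq Z_y$ for all $y\in D$. Notice that admissibility does not depend on $\beta$, and depends on $\tau'$ only through $W(\tau')$.

\begin{lem}\label{lem:block}
$(X,X',f)\in W(\tau)$ if and only if there is an admissible $\beta$-safe block tree.
\end{lem}
\begin{IEEEproof}
Given a witnessing policy $Y$, put $D=Y\cap A^*$, $X_y=X\cdot y$, $Z_y=C_\beta(y)$, and $E_y=\{e\in I\mid ye\in Y\}$. Let $f_y=1$ exactly if $\tau=\beta c\tau'$ and $P_{hi}(\tau')\in Q_o((yc)^{-1}Y)$. Conditions (T1) and (T2) follow from (P1), (P2), and the fact that residuals are policies. For (T3), cut the string given by (P3) before its first shared event, if it has one. Condition (T4) follows from (A1) and (A2). If $\tau=\beta c\tau'$ and $f=1$, a string of $Y$ projecting to $P_{hi}(\tau)$ provides the required node.

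Conversely, take an admissible $\beta$-safe tree. For $y\in D$ and $e\in E_y$, choose a policy $Y_{y,e}$ for $X_y\cdot e$. If $\tau=\beta c\tau'$ and $e=c$, choose one that witnesses the triple in (T4). Put
\[
Y=D\cup\bigcup_{y\in D,\ e\in E_y}ye\,Y_{y,e}.
\]
Then (P1) and (P2) follow from (T1) and (T2). Outside $D$, (P3) is inherited from the chosen policies. Inside $D$, (T3) leads either to a marked state or, by an event $e\in E_{y'}$, to a state of $X_{y'}\cdot e$, where (P3) for $Y_{y',e}$ applies. Thus $Y$ is a policy for $X$.

By safety, (T4), (A1), and (A2), it avoids $\tau$ from $X'$. Finally, let $f=1$. If $\tau=\beta$, then $P_{hi}(\tau)=\eps\in Q_o(Y)$. Otherwise, the node with $c\in E_y$ and $f_y=1$ gives $P_{hi}(\tau)\in Q_o(Y)$.
\end{IEEEproof}

\subsection{Bounding the Blocks}
Let $H$ have $n_H$ states, and put $\ell=2n_H^2|\Sigma|$. A \emph{pattern} is an expression $\pi=u_0v_1^*u_1\cdots v_m^*u_m$, $m\ge0$, such that $u_0v_1u_1\cdots v_mu_m$ is a hidden path of length at most $\ell$, each $v_j$ is a nonempty cycle, and $u_1,\dots,u_{m-1}$ are nonempty. Put $\pi(N)=u_0v_1^Nu_1\cdots v_m^Nu_m$. Clearly $\pi(N)\sqsubseteq\pi(N+1)$.

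\begin{lem}\label{lem:pat}
Every hidden path $\beta$ satisfies $\beta\sqsubseteq\pi(|\beta|)$ for some pattern $\pi$.
\end{lem}
\begin{IEEEproof}
Consider the strongly connected components of the graph of hidden transitions of $H$. Replace every maximal nonempty factor $\beta'$ of $\beta$ that stays in one component by $v^*u$. Here $v$ is a cycle at the first state of $\beta'$ through all transitions of the component, and $u$ is a shortest hidden path between the ends of $\beta'$. Each copy of $v$ supplies one transition of $\beta'$, so $\beta'\sqsubseteq v^{|\beta|}u$.

Consecutive replaced factors are separated by a transition between components. For a component with $k$ states, we can take $|v|\le k^2|\Sigma|$ and $|u|<k$. No component is entered twice, so the total length is at most $\ell$.
\end{IEEEproof}

The next lemma is the core of the proof.

\begin{lem}\label{lem:bound}
There is an exponentially bounded number $N_0$, depending only on the input, with the following property. Fix a pattern $\pi$, a triple $(X,X',f)$, and the data of (T4), i.e., either the case $\tau=\beta$, or $c$ and $W(\tau')$. If some admissible tree is $\pi(N)$-safe for some $N$, then some admissible tree is $\pi(N_0)$-safe. Given these data, the existence of such a tree is decidable in exponential time.
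\end{lem}
\begin{IEEEproof}
We express safety by counting, relax it to a property that a tree automaton can check, and recover a bound.

\emph{Counting.} Let $\mathcal P$ be the graph consisting of a simple path from $p_{in}$ to $p_{fin}$ that spells $u_0\cdots u_m$, with a simple cycle spelling $v_j$ attached after $u_0\cdots u_{j-1}$. The points of attachment are distinct. Call the last edge of the $j$th cycle a \emph{$j$-tick}.

For a block tree, define a multigraph $\Gamma$ on the triples $(y,q,p)$, where $y\in D$, $q\in V$, and $p$ is a vertex of $\mathcal P$. Let $e\notin I$, $q'=\delta(q,e)$, and $y'=yP(e)\in D$. Then $(y,q,p)$ has an edge to $(y',q',p)$. If $e$ is hidden and $\mathcal P$ has an edge $p\to p'$ labeled by $[q,e]$, there is a further edge to $(y',q',p')$. The latter is a $j$-tick if $p\to p'$ is. On every path, the $j$-ticks precede the $(j+1)$-ticks.

The \emph{sources} are the vertices $(\eps,q,p_{in})$ with $q\in X'$ and $h(q)$ the first state of $\pi$. The \emph{targets} are the vertices $(y,q,p_{fin})$ with $q\notin Z_y$ and $h(q)$ the last state of $\pi$. A path from a source to a target describes a run of $G$ whose path in $H$ contains $u_0v_1^{N_1}\cdots v_m^{N_m}u_m$ as a subsequence, where $N_j$ is the number of $j$-ticks. Hence the tree is $\pi(N)$-safe if and only if no such path has at least $N$ $j$-ticks for every $j$.

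\emph{Relaxation.} Let $F_{m+1}$ be the set of vertices from which a target is reachable. For $j=m,\dots,1$, let $R_j$ be the set of vertices that start an infinite path inside $F_{j+1}$ with infinitely many $j$-ticks, and let $F_j$ be the set of vertices from which $R_j$ is reachable. Call the tree \emph{tame} if no source is in $F_1$.

By downward induction on $j$, every vertex of $F_j$ has, for every $N$, a path to a target with at least $N$ $i$-ticks for all $i\geq j$. Therefore, a tree that is $\pi(N)$-safe for some $N$ is tame.

\emph{The automaton.} Encode a block tree as the full tree $A^*$ with a special label outside $D$. The admissible tame trees are recognized by an alternating parity automaton with polynomially many states, as follows.

The shape of $D$ and conditions (T1), (T2), and (T4) concern single labels, or a node and its children. In particular, $X_{ya}=X_y\cdot a$ is checked by sending to the child $ya$, for each $q$, one of the obligations ``$q\in X_{ya}$'' and ``$q\notin X_{ya}$'', which are void outside $D$. Condition (T3) and the existence of the required node are reachability conditions, checked by copies that guess a finite path.

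To check $(y,q,p)\in F_j$, a copy at $y$ stores $(q,p,j)$ and guesses a finite path of $\Gamma$. If $j=m+1$, this path must end in a target. Otherwise, the copy goes on to guess an infinite path with a B\"uchi condition on $j$-ticks, and at every vertex of it launches a copy that checks membership in $F_{j+1}$. Dualizing this part and starting it in all sources checks tameness.

The alphabet has exponential size. To write down the transitions, we need to know which subsets of $V$ have a policy. Conditions (P1)--(P3) are checked on the tree $\Sigma_o^*$ just as (T1) and (T3) are, so Theorem~\ref{thm:tree} finds these subsets in exponential time. By the same theorem, the existence of an admissible tame tree is decidable in exponential time. If there is one, there is one with at most $n_T$ distinct subtrees, for an exponential bound $n_T$ that depends only on the input.

\emph{The bound.} We show that such a tree is $\pi(N_0)$-safe for $N_0=n_T|V|(\ell+1)+1$. The \emph{type} of $(y,q,p)$ consists of the subtree at $y$ and the pair $(q,p)$. There are fewer than $N_0$ types. The type determines the part of $\Gamma$ reachable from the vertex, and hence its membership in each $F_j$.

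Suppose that a path from a source to a target has at least $N_0$ $j$-ticks for every $j$. We claim, for $j=m,\dots,1$, that one of its $j$-ticks starts in $R_j$. Two $j$-ticks start in vertices of the same type. The segment between these vertices lies in $F_{j+1}$, because the path later meets a target (if $j=m$) or $R_{j+1}$ (by induction). Since the types of its ends agree, the segment can be repeated forever through vertices of the same types. The resulting path stays in $F_{j+1}$ and has infinitely many $j$-ticks, which proves the claim.

Thus the source is in $F_1$, which for $m=0$ is immediate. This contradicts tameness.
\end{IEEEproof}

\subsection{Upper Bounds}
A \emph{scheme} is a sequence $\sigma=\pi_0c_1\pi_1\cdots c_k\pi_k$ of patterns and shared transitions with matching ends. Replacing every $\pi_i$ by $\pi_i(N)$ gives a path $\sigma(N)$. By Lemmas~\ref{lem:pol} and~\ref{lem:pat} and by~\eqref{eq:mono}, $G$ is not COC if and only if
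\begin{equation}\label{eq:scheme}
(\{q_0\},\{q_0\},1)\in W(\sigma(N))
\end{equation}
for some $N$ and some scheme $\sigma$ starting in the initial state of $H$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, membership in \ExpSpace]
By induction on $k$, Lemmas~\ref{lem:block} and~\ref{lem:bound} give $W(\sigma(N))=W(\sigma(N_0))$ for all $N\ge N_0$. Denote this set by $W(\sigma)$. The same lemmas compute $W(\pi)$, and compute $W(\pi c\sigma)$ from $\pi$, $c$, and $W(\sigma)$, in exponential time.

The algorithm guesses a scheme from right to left. It stores only the first state and the set $W$ of the part guessed so far; the set takes $2^{2|V|+1}$ bits. It accepts when the state is initial and the set contains $(\{q_0\},\{q_0\},1)$. Savitch's theorem and closure under complement complete the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, membership in \PSpace]
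Let $L_m=L$, so that (P3) always holds. For every $y\in P(L)U^*$, the set $Y_y=\overline{\{y\}}U^*$ is then the least policy for $\{q_0\}$ containing $y$, and no policy for $\{q_0\}$ contains a string outside $P(L)U^*$. Hence~\eqref{eq:scheme} holds if and only if $Y_y$ avoids $\sigma(N)$ from $\{q_0\}$ for some
\[
y=y_0c_1y_1\cdots c_ky_k\in P(L)U^*,\qquad y_i\in A^*.
\]
A run with observation in $Y_y$ has two modes. It is first \emph{tied}, and its observable events follow $y$. From some moment on it is \emph{free}, and its observable events are in $U$.

For block $i$, form a finite graph like $\Gamma$ for $\pi_i$, with the tree node replaced by a position $l\in\{0,\dots,|y_i|,\infty\}$. At a finite position $l$, an observable event must be the next letter of $y_i$, and it increases $l$. At $\infty$, it must belong to $U\cap A$. An extra edge leads from $(l,q,p)$ to $(\infty,q,p)$.

Call a vertex \emph{$j$-pumping} if it lies on a closed walk with a $j$-tick. Closed walks keep $l$ constant. Thus this property depends only on $q$, $p$, and the mode, and it is decidable in polynomial time. Two vertices are joined, for every $N$, by a path with at least $N$ $j$-ticks for all $j$ if and only if they are joined by a path that visits a $j$-pumping vertex for every $j$. One direction is the pigeonhole principle, and the other inserts closed walks.

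Pumping vertices are visited in the order of $j$. Therefore, an NFA with $\eps$-moves and polynomially many states $(\text{mode},q,p,j)$ can look for such a path while reading $y_i$. Its counter $j$ records how many cycles of $\pi_i$ have been served. In the free mode, it skips the rest of $y_i$. This NFA depends on $\pi_i$ but not on $y_i$. Its final states are those with $p=p_{fin}$, all cycles served, and $h(q)$ the last state of $\pi_i$.

Chain these NFAs, starting in $(\text{tied},q_0,p_{in},0)$. From a final state of block $i-1$, the letter $c_i$ leads to $(\text{mode},\delta(q,c_i),p_{in},0)$; in the free mode, this requires $c_i\in U$. For fixed $y$ and $\sigma$, there are finitely many choices of modes and states at the block boundaries. So if runs covering $\sigma(N)$ exist for all $N$, one choice serves all $N$. Consequently, the chain rejects $y$ if and only if $Y_y$ avoids $\sigma(N)$ for some $N$.

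The algorithm guesses $y$ letter by letter, and each $\pi_i$ when its block begins. It runs the subset constructions for the chain and for $P(L)U^*$ on the fly, in polynomial space. Savitch's theorem applies again.
\end{IEEEproof}

\subsection{Lower Bounds}
A plant can simulate an NFA deterministically: after each letter, a silent event $d_x$ selects the next state $x$ of the NFA. Both reductions use this device. In both, $H$ has no hidden cycle, so $\sqsubseteq$ is equality.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, \PSpace-hardness]
As in~\cite{KM}, we reduce from NFA universality, which is \PSpace-complete~\cite{MeS}. Let an NFA accept a nonempty language $M\subseteq A^*$, and let $M'$ be the marked language of its simulation. Put $L_m=L=\overline{A^*c\cup bM'c}$, $\Sigma_o=A\cup\{c\}$, $\Sigma_{hi}=\{b,c\}$, and $\Sigma_{uc}=\emptyset$. Then $Q(L)=\{\eps,b,c,bc\}$.

Every policy permits $\eps$ and $b$, and a policy containing an observation $wc$ permits the string $wc$. Thus only $t=bc$ can violate COC. It does so exactly if some policy contains a string of $A^*c$ but none of $Mc$. Since $\overline{\{wc\}}$ is a policy for every $w\in A^*$, this means that $M\neq A^*$.
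\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, \ExpSpace-hardness]
The following problem is \ExpSpace-complete~\cite[Theorem~5]{Tiling}. We are given a set $T$ of square tiles with colored sides, a seed tile, and $n\geq1$ in unary. We ask for a tiling of a rectangle of width $2^n$ and any height, with matching adjacent colors, a white border, and the seed in the top left corner. We write tilings row by row as strings of $T^+$.

A \emph{play over} $z=z_1\cdots z_k\in T^+$ is a string
\[
z_1\rho_1x_1\;z_2\rho_2x_2\cdots z_k\rho_kx_k\,\$
\]
with $\rho_i\in\{r,\bar r\}$ and $x_i\in\{0,1\}^n$. It is \emph{correct} if $x_i=0^n$ whenever $i=1$ or $\rho_i=r$, and $x_i=x_{i-1}+1 \bmod 2^n$ otherwise. It is \emph{flawed} if one of the following holds.
\begin{itemize}
\item[(a)] It is not correct.
\item[(b)] It is correct and has no $r$, and $z$ has a wrong seed, an incomplete last row, a nonwhite border, or a horizontal mismatch.
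\item[(c)] It is correct, $\rho_i$ is its only $r$, and $z_{i+2^n}$ exists and does not fit below $z_i$.
\end{itemize}

A complete NFA $\mathcal N$ of polynomial size accepts a play if and only if it is flawed. For (a), it guesses a wrong bit, using that a bit flips exactly if all lower bits are $1$. For (b) and (c), it may assume that the play is correct. In (b), the values $0^n$ and $1^n$ mark the ends of the rows. In (c), $z_{i+2^n}$ is the tile that follows the first counter value $1^n$ after $r$.

If $z$ is a tiling, no correct play over $z$ is flawed. Otherwise, there is a sequence $\rho_1\cdots\rho_k$ for which all plays over $z$ are flawed.

The plant generates all plays while simulating $\mathcal N$. The states reached after $\$$ and the following silent event are marked. From each of them, an event $g$ leads to a marked state in which $b$ is possible. If the simulated state is accepting, $b$ is also possible directly. The event $b$ leads to a marked state without transitions. Let
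\begin{gather*}
\Sigma_{hi}=T\cup\{\$,b\},\qquad \Sigma_{uc}=T\cup\{\$,r,\bar r\},\\
\Sigma_o=T\cup\{\$,r,\bar r,0,1,g\}.
\end{gather*}
The plant is nonblocking, and $Q(L_m)=T^+\$\{\eps,b\}$ has a four-state DFA. The projection $Q$ is an observer, because the current round $z_i\rho_ix_i$ can be finished by low-level events, and $b$ is always available through $g$.

Every policy $Y$ for $\{q_0\}$ contains a play for every $z\in T^+$ and every sequence $\rho_1\cdots\rho_{|z|}$. Indeed, (P1) supplies the tiles, $r$, $\bar r$, and $\$$, and (P3) supplies some value of each $x_i$. Hence only strings $t=z\$b$ can violate COC. If $Y$ avoids $z\$b$, then it contains no flawed play over $z$, so $z$ is a tiling.

Conversely, let $z$ be a tiling, and let $Y_0$ be the set of prefixes of all correct plays. Then $Y_0U^*\cap P(L)=Y_0$, and $Y_0U^*$ is a policy because $\mathcal N$ is complete. It contains $z\$$, and it never permits $g$ or a flawed play over $z$. It therefore avoids $z\$b$. Thus COC fails if and only if a tiling exists.

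To obtain $\Sigma_{uc}=\emptyset$ instead of the observer property, modify the plant as follows. For every transition $q\xrightarrow{e}q'$ with $e\in T\cup\{\$,r,\bar r\}$, add an unmarked state, entered from $q$ by a new silent event, whose only transition is under $e$ to $q'$. Then make all events controllable. For these events $e$, (P3) forces $ye\in Y$ whenever $y\in Y$ and $ye\in P(L)$. The argument above applies again, with the policy $Y_0$.
\end{IEEEproof}

\section{Practical Conditions}
For some plants, the test applies to all specifications.

\begin{cor}\label{cor:all}
Suppose that (i) $H$ has no hidden cycle, or (ii) every hidden transition of $G$ has a parallel silent transition. Then COC and strict COC coincide. Hence losslessness for all specifications is decidable in exponential space, and in polynomial space if $L_m=L$. In case (i), the two problems are complete for these classes.
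\end{cor}
\begin{IEEEproof}
In case (i), $\sqsubseteq$ is equality. In case (ii), let $S$ be normal, $s'\in\overline S$, and $t\sqsubseteq Q(s')$. Replace the deleted hidden events of $s'$ by their silent counterparts. The resulting string has the abstraction $t$ and the observation $P(s')$, so it belongs to $\overline S$. Now apply Theorems~\ref{thm:exact} and~\ref{thm:main}; both reductions satisfy (i).
\end{IEEEproof}

Condition (i) holds if $\Sigma_{hi}\subseteq\Sigma_o$. It also holds for the plants of~\cite{Miao} in which every cycle contains a shared event, and it further allows arbitrary cycles of events outside $\Sigma_{hi}$. Condition (ii) models faults that may or may not accompany an internal step, and it allows cycles of every kind.

For other plants, finitely many regular specifications that are not monotone can be included in the test by refining $H$ as in Section~\ref{sec:mon}. Since the witnesses of Theorem~\ref{thm:exact} are regular, $G$ is strictly COC if and only if it is COC with respect to every high-level plant.

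\section{Conclusion}
For monotone specifications, we replaced the sufficient and undecidable MOC condition by a condition that characterizes lossless abstractions and is decidable for every nonblocking finite plant. The test works with the low-level plant and is not meant to be cheaper than a single low-level synthesis. It certifies the abstraction for the whole class of specifications at once. Without the observer property or prefix-closedness, nonconflictingness still has to be checked for each specification. We do not know whether it can also be decided uniformly for the class.

\appendix[Undecidability for Unrestricted Specifications]
We adapt the reduction of Miao et al.~\cite{Miao} to show that strict COC is undecidable, even if $L_m=L$ and $\Sigma_{uc}=\emptyset$. Let $A_0$ and $B$ be disjoint alphabets, let $M\subseteq(A_0\cup B)^*$ be regular, and let $R\subseteq A_0^*\times B^*$ consist of the pairs of projections of the strings of $M$. Whether $R=A_0^*\times B^*$ is undecidable~\cite{FR}. With new events $b,c,g$, put $\Sigma_o=A_0\cup\{g,c\}$, $\Sigma_{hi}=B\cup\{b,c\}$, and
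\[
L=\overline{A_0^*c\cup gc\cup bB^*\cup bgB^*c\cup bMc}.
\]
Then $Q(L)=\overline{c\cup bB^*c}$.

Let $R$ be universal, and let a normal $S$ and a string $t\in Q(L)$ satisfy~\eqref{eq:prem}. If $t$ has no $c$, then $t\in L$ has the empty observation and lies in $\overline S$. Otherwise, $P(\overline S)$ contains some $wc$ with $w\in A_0^*\cup\{g\}$. A string of $L$ with this observation and the abstraction $t$ exists: it is $wc$ if $t=c$, and it lies in $bgB^*c$ or in $bMc$ otherwise. By normality, it is in $\overline S$. Hence strict COC holds.

If $(w,\beta)\notin R$, then $S=P^{-1}(\overline{\{wc\}})\cap L$ and $t=b\beta c$ violate strict COC.

\end{document}
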